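# Recurrent Equivalents of Feedforward Networks with a Size Independent of the Timespan

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hidden units a single-layer recurrent network needs in order to reproduce, over given data, a feedforward network that sees the last $l$ items of a sequence at once. Known single-layer constructions keep the past in a linear memory whose size grows with $l$. We show that this growth can be avoided altogether. If the items have $a$ components and the feedforward network has $H$ hidden units and bounded norm, then $O((a+H)\log(1/\epsilon))$ tanh or ReLU units give accuracy $\epsilon$ with probability $1-\epsilon$, for every $l$ and every distribution of bounded inputs. For piecewise linear units and small $\epsilon$, we determine the worst-case size up to a constant factor, which identifies the timespans for which a linear memory is optimal. For tanh units our lower bound loses a factor that is logarithmic in $aH\log(1/\epsilon)$ and doubly logarithmic in the weights. On symbolic sequences, a network with $W$ weights can be reproduced to arbitrary accuracy by $O(\sqrt W+H)$ units, and the square root is optimal.

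## 1 Introduction

A model that makes predictions along a sequence must retain something of the past and compute with what it has retained. A feedforward network applied to a window of items is given its memory from outside. A Recurrent Neural Network (RNN) must provide both memory and computation with the same units. Comparing the two therefore measures what memory costs.

This comparison was proposed in [Sperduti, 2015]. A feedforward network with $H$ hidden units, reading $l$ items of $a$ components each, is there converted into an RNN that agrees with it on a training set with $N$ prediction points. The RNN consists of a functional component of $H$ units and a linear autoencoder of up to $\min\{N,al\}$ units. That work asks how small the state space can be made, observes that memory dominates the size, and suggests that memory is the job of the low-gain, nearly linear units.

Later results follow the same pattern. Linear Memory Networks [Bacciu *et al.*, 2018] turn the separation into an architecture. The universality theorem of [Orvieto *et al.*, 2023] uses a linear state as large as the dimension of the input set, and the constructions of [Hutter *et al.*, 2021; Pan *et al.*, 2024] use a shift register as long as the window. Narrow RNNs can simulate feedforward networks if the number of stacked layers grows with the length [Song *et al.*, 2023; Jiao *et al.*, 2024]. Fixed-size RNNs are universal if they may run for extra steps [Siegelmann and Sontag, 1995; Abadie *et al.*, 2026], which is not possible when every item requires an immediate answer. For linear or stable recurrences, slowly decaying memory is provably expensive [Li *et al.*, 2021; Wang *et al.*, 2023; Song, 2026].

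We show that, for the ordinary single-layer RNN answering at every step, the timespan need not affect the size at all. For piecewise linear units, $l\ge 2$, $H\le al$ and small $\epsilon$, the worst-case number of units is

$$\Theta\Big(\min\big\{\,l\cdot\min(a,H),\ (a+H)\log(1/\epsilon)\,\big\}\Big).$$

The first term is the size of a linear memory. Such a memory is thus optimal for short windows and loses an unbounded factor on long ones. The upper bound also holds for tanh units. The tanh lower bound is weaker by a logarithmic factor and assumes a bound on the weights, which may be exponentially large.

The construction rests on a short recursive filter whose overflow computes an arbitrarily long convolution. It draws on several known ideas: storing many digits in one unit [Siegelmann and Sontag, 1995; Koiran and Sontag, 1998], digit extraction [Bartlett *et al.*, 1998], Kronecker substitution, polyphase filtering [Vaidyanathan, 1993], and Maurey's sampling argument [Pisier, 1981]. Encoding inputs outside a set of small probability was used for feedforward networks in [Vardi *et al.*, 2022]. Our results count units. The numerical precision that they require is discussed in Section 4.

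## 2 Background

We first fix the models and the notion of equivalence, and then list the published results that we use. Logarithms are in base 2, $[k]=\{1,\dots,k\}$, and $c,C$ denote positive absolute constants that may change from line to line. Throughout, $0<\epsilon\le 1/2$.

### 2.1 Networks and Equivalence

The activation $\sigma$ is tanh or one of the piecewise linear functions $\mathrm{ReLU}(z)=\max(0,z)$ and $\mathrm{sat}(z)=\max(-1,\min(1,z))$. A sequence $\mathbf s=(\mathbf x_1,\dots,\mathbf x_t)$ has items in $[-1,1]^a$, and $\mathbf x_j=\mathbf 0$ for $j\le0$. A feedforward network $\mathcal N_f$ of *timespan* $l$ computes

$$o_f(\mathbf s)=\alpha_0+\sum_{h=1}^H\alpha_h\,\sigma\Big(b_h+\sum_{k=0}^{l-1}\mathbf w_{hk}^{\mathsf T}\mathbf x_{t-k}\Big).$$

It has *norm* at most $\Lambda\ge1$ if $\sum_{h\ge1}|\alpha_h|\le\Lambda$ and $\sum_k\|\mathbf w_{hk}\|_1\le\Lambda$ for every $h$. No decay in $k$ is assumed.

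An RNN with $n\ge1$ units has state

$$\mathbf y_t=\sigma(\mathbf A\mathbf x_t+\mathbf B\mathbf y_{t-1}+\mathbf b)\in\mathbb R^n,\qquad \mathbf y_0=\mathbf 0,$$

and its output $o_{rec}(\mathbf s)$ is an affine function of $\mathbf y_t$. Applying a final tanh to both outputs, as in [Sperduti, 2015], can only reduce their difference.

**Definition 2.1.** *Let $\mu$ be a probability distribution on finite sequences. Two networks are $(\epsilon,\delta)$-equivalent over $\mu$ if their outputs differ by more than $\epsilon$ with probability at most $\delta$. They are $\epsilon$-equivalent over a finite training set $\mathcal T$ if their outputs differ by at most $\epsilon$ on every nonempty prefix of every sequence of $\mathcal T$.*

As in [Sperduti, 2015], equivalence is relative to data. This matters: by the Borsuk–Ulam theorem, a continuous state of dimension less than $m$ confuses two opposite points of the boundary of $[0,1]^m$. Such a state cannot reproduce a delay of $m$ steps on *all* real inputs.

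### 2.2 Tools

**(T1)** Any $k\ge n$ real polynomials in $n$ variables, of degree at most $\Delta\ge1$, take at most $(8e\Delta k/n)^n$ sign patterns in $\{-,0,+\}^k$ [Warren, 1968; Goldberg and Jerrum, 1995].

**(T2)** Let $\Pi\ne0$ be a polynomial of degree at most $\Delta\ge 1$ in $m\ge2$ variables, and let $\theta\le1/(10m\Delta)$. A uniform point of a ball of radius $1/2$ lies within distance $\theta$ of $\{\Pi=0\}$ with probability at most $32e\,m\Delta\theta$ [Basu and Lerario, 2021, Theorem 1.1].

**(T3)** On $[-1,1]$, the function $|z|$ is approximated within $\eta\le 1/2$ by a rational function of degree $O(\log^2(1/\eta))$ [Newman, 1964].

**(T4)** The real field with exponentiation is o-minimal [Wilkie, 1996]. Hence families of sets definable in it have finite VC dimension. Moreover, definable maps do not increase dimension, injective ones preserve it, and a definable set has the same dimension as its closure [van den Dries, 1998]. On sequences of bounded length, the outputs of our networks are definable functions of inputs and weights.

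## 3 Theoretical Results

It is convenient to design *ideal networks*. At time $t$, each unit of such a network receives a linear combination of $\mathbf x_t$ and of the outputs of the units at time $t-1$. It applies either the identity, or a function $\sigma(b+\cdot)$, or the ternary step

$$\tau(z)=\tfrac12\big(\operatorname{sgn}(z-\tfrac12)+\operatorname{sgn}(z+\tfrac12)\big).$$

All units output zero at times $t\le0$. A *signal* is a fixed linear combination of the current outputs of the units, and the output of the network is a signal plus a constant. A sequence is *regular* if no ternary unit receives $\pm1/2$ while it is read.

**Lemma 3.1.** *For every ideal network with $k$ units there are RNNs with at most $4k$ units, indexed by $\beta>0$, whose outputs converge to the ideal output on every regular sequence as $\beta\to\infty$.*

*Proof.* For tanh and sat, replace the identity by $\beta\sigma(z/\beta)$, and replace $\tau$ by $\frac12[\sigma(\beta(z-\frac12))+\sigma(\beta(z+\frac12))]$. For ReLU, replace the identity by $\sigma(z)-\sigma(-z)$, and replace $\tau$ by $\psi(z)-\psi(-z)$, where $\psi(z)=\sigma(\beta(z-\frac12))-\sigma(\beta(z-\frac12)-1)$.

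Each replacement is a linear combination of at most four $\sigma$-units with no constant term. We thus obtain an RNN whose zero initial state represents the ideal one. If $z_\beta\to z$, each replacement evaluated at $z_\beta$ tends to the ideal value at $z$, provided $z\neq\pm1/2$ in the ternary case. Induction on $t$ completes the proof. □

A linear memory is the special case without ternary units. One can store the last $l-1$ items, or store $l-1$ partial sums for each hidden unit. These are the classical direct and transposed forms of a filter. The smaller one gives an exact ideal network with at most

$$H+l\cdot\min(a,H)\tag{1}$$

units. We now remove the dependence on $l$, first for linear functions of integers and then in general.

### 3.1 Linear Functions

Fix an integer $P\ge1$ and let $K=3^P$. Call $v$ *admissible* if $|v|<K/2$ and $v\notin\mathbb Z+\frac12$. Write $\lfloor v\rceil$ for the nearest integer and $\langle v\rangle=v-\lfloor v\rceil$.

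A signal $v$ can be rounded by a pipeline. Put $u^0=v$. For $j=1,\dots,P$, introduce a linear unit $r^j$, a ternary unit $d^j$, and a signal $u^j$:

$$r^j_t=u^{j-1}_{t-1},\qquad d^j_t=\tau\big(u^{j-1}_{t-1}/3^{P-j}\big),\qquad u^j_t=r^j_t-3^{P-j}d^j_t .$$

Suppose that $|u|<3^{i+1}/2$ and $u\notin\mathbb Z+\frac12$. Then $u/3^i\ne\pm\frac12$, and $u-3^i\tau(u/3^i)$ differs from $u$ by an integer and has absolute value below $3^i/2$. Hence, whenever $v_{t-P}$ is admissible, it passes through the pipeline without meeting a threshold, and $u^P_t=\langle v_{t-P}\rangle$.

A chain of $P$ further linear units provides $v_{t-P}$, and therefore also the signal $\lfloor v_{t-P}\rceil$. We call these $3P$ units a *rounder*. Feeding its remainder back to its input yields a convolution of any length.

**Lemma 3.2 (overflow filter).** *Let $\mathbf X_t\in\mathbb Z^a$ vanish for $t\le0$, and suppose that the components of $\mathbf X_t,\dots,\mathbf X_{t-P+1}$ are signals. Let $\mathbf g_0,\mathbf g_1,\ldots\in\mathbb Z^a$, finitely many of them nonzero, satisfy*

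$$\Big(\sum_k\|\mathbf g_k\|_1\Big)\sup_t\|\mathbf X_t\|_\infty\le K/4 .$$

*Then $3P$ additional units provide the signal $\sum_{k\ge0}\mathbf g_k^{\mathsf T}\mathbf X_{t-P-k}$, and no added ternary unit receives $\pm1/2$.*

*Proof.* Attach a rounder to the signal

$$v_t=K\,u^P_t+\sum_{r=0}^{P-1}\boldsymbol\omega_r^{\mathsf T}\mathbf X_{t-r},\qquad \boldsymbol\omega_r=\sum_{i\ge0}K^{-i}\mathbf g_{iP+r},\tag{2}$$

where $u^P$ is the remainder produced by that same rounder. This is well defined, because the first stage reads $v_{t-1}$. Consider the integers

$$S_i(t)=\sum_{k\ge iP}\mathbf g_k^{\mathsf T}\mathbf X_{t+iP-k}.$$

They satisfy $|S_i(t)|\le K/4$ and

$$S_i(t)=S_{i+1}(t-P)+\sum_{r=0}^{P-1}\mathbf g_{iP+r}^{\mathsf T}\mathbf X_{t-r}.\tag{3}$$

We claim that $v_t=\sum_{i\ge0}K^{-i}S_i(t)$. Whenever this holds, the terms with $i\ge1$ contribute at most $K/(4(K-1))\le3/8$ in absolute value. So $v_t$ is admissible, and

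$$\lfloor v_t\rceil=S_0(t),\qquad K\langle v_t\rangle=\sum_{i\ge0}K^{-i}S_{i+1}(t).$$

The claim is trivial for $t\le0$. If it holds at time $t-P$, then $u^P_t=\langle v_{t-P}\rangle$, and (2) and (3) give it at time $t$. Finally, the rounder provides $\lfloor v_{t-P}\rceil=S_0(t-P)$, which is the required signal. □

### 3.2 Nonlinear Functions

Three obstacles separate Lemma 3.2 from a general feedforward network. The weights are real, and rounding them one by one would make $P$ depend on $l$. The inputs are real too. Finally, the filter answers late. We sample the weights, round the inputs, and handle the most recent items with a short linear memory.

**Theorem 3.3.** *Let $\mathcal N_f$ have $H$ hidden units, norm at most $\Lambda$ and any timespan. For every distribution $\mu$ and every $\delta\in(0,1)$, there is an RNN that is $(\epsilon,\delta)$-equivalent to $\mathcal N_f$ over $\mu$ and has at most*

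$$C\,(a+H)\Big(\log\frac\Lambda\epsilon+\log\log\frac4\delta\Big)$$

*units.*

*Proof.* **Weights.** Let $M=\lceil18\Lambda^4\epsilon^{-2}\ln(4/\delta)\rceil$, and collect the weights of unit $h$ in $\mathbf w_h\in\mathbb R^{al}$. Consider the random vector that equals $\operatorname{sgn}(w_{h,j})\mathbf e_j$ with probability $|w_{h,j}|/\Lambda$, and equals zero with the remaining probability. Let $\mathbf g_h$ be the sum of $M$ independent copies. It is an integer vector with $\|\mathbf g_h\|_1\le M$, and $(\Lambda/M)\mathbf g_h$ has mean $\mathbf w_h$.

Fix a sequence, and let $e_h$ be the change in the net input of unit $h$ when $\mathbf w_h$ is replaced by $(\Lambda/M)\mathbf g_h$. Hoeffding's lemma gives

$$\mathbb E\exp(\theta|e_h|)\le2\exp\big(\theta^2\Lambda^2/(2M)\big)\qquad(\theta>0).$$

By convexity, the same bound holds for any fixed convex combination of the $|e_h|$. Since $\sigma$ is 1-Lipschitz, the output changes by at most $\Lambda$ times such a combination. It therefore changes by more than $\epsilon/3$ with probability at most $2\exp(-M\epsilon^2/(18\Lambda^4))\le\delta/2$. By Fubini's theorem, we can fix the $\mathbf g_h$ so that this event has $\mu$-probability at most $\delta/2$.

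**Inputs.** Choose $Q\in[2\Lambda^2/\epsilon,\,3\Lambda^2/\epsilon]$ such that, almost surely, no component of any $Q\mathbf x_t$ lies in $\mathbb Z+\frac12$. The law of each component has countably many atoms, so only countably many values of $Q$ are excluded. Let $P=\lceil\log_3(8QM)\rceil$. We give unit $h$ the net input

$$b_h+\frac\Lambda M\sum_{k\le2P}\mathbf g_{hk}^{\mathsf T}\mathbf x_{t-k}+\frac{\Lambda}{MQ}\sum_{k>2P}\mathbf g_{hk}^{\mathsf T}\lfloor Q\mathbf x_{t-k}\rceil ,\tag{4}$$

where $\mathbf g_{hk}=\mathbf 0$ for $k\ge l$. The rounding changes the output by at most $\Lambda^2/(2Q)\le\epsilon/3$.

**Network.** The following ideal network computes (4) exactly.

1. A shift register of $2aP$ linear units holds $\mathbf x_t,\dots,\mathbf x_{t-2P+1}$.
2. One rounder for each component, $3aP$ units in all, provides $\mathbf X_t=\lfloor Q\mathbf x_{t-P}\rceil$. Fewer than $aP$ further units hold $\mathbf X_{t-1},\dots,\mathbf X_{t-P+1}$.
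3. For each $h$, an overflow filter uses the taps $(\mathbf g_{h,k+2P+1})_{k\ge0}$. Lemma 3.2 applies because $\|\mathbf X_t\|_\infty\le2Q$ and $2QM\le K/4$. At time $t-1$ its signal equals the last sum in (4).
4. For each $h$, one $\sigma$-unit obtains (4) from $\mathbf x_t$ and the signals at time $t-1$.

There are at most $(6a+3H)P+H$ units, and almost every sequence is regular. Almost sure convergence implies convergence in probability. So, for large $\beta$, the RNN of Lemma 3.1 adds an error above $\epsilon/3$ with probability at most $\delta/2$. It has at most $24(a+H)P$ units. □

Taking $\mu$ uniform on the prefixes of a training set, and $\delta=1/(2N)$, gives a result in the original setting of [Sperduti, 2015].

**Corollary 3.4.** *Over any training set with $N$ prefixes, $\mathcal N_f$ has an $\epsilon$-equivalent RNN with $O\big((a+H)(\log(\Lambda/\epsilon)+\log\log(8N))\big)$ units.*

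### 3.3 Lower Bounds

We first check that no linear memory of the inputs can achieve this, however powerful the functional component is. For the network in the next statement, Theorem 3.3 requires a number of units that is independent of $m$.

**Proposition 3.5.** *Let $a=1$, $m=2n$, $o_f(\mathbf s)=\sigma(x_{t-m})$ and $\epsilon=10^{-5}$. Under $\mu$, let the length be uniform in $\{m+1,\dots,2m\}$, and let the items be independent and uniform in $[0,1]$. No system with state $\mathbf y_t=\mathbf Ax_t+\mathbf B\mathbf y_{t-1}+\mathbf b\in\mathbb R^n$, whose output is any measurable function of $(\mathbf y_{t-1},x_t)$, is $(\epsilon,\epsilon)$-equivalent to $\mathcal N_f$ over $\mu$.*

*Proof.* Suppose that one is, and let $\mathbf z$ consist of the first $m$ items. Fix the next $m$ items so that the expected number of errors above $\epsilon$ at times $m+1,\dots,2m$ is at most $\epsilon m$. Project these outputs on $\sigma([0,1])$ and invert $\sigma$ on $[0,1]$. This gives an estimate $\hat{\mathbf z}$ that depends only on $\mathbf y_m$. The inverse is 3-Lipschitz, so $\mathbb E\|\hat{\mathbf z}-\mathbf z\|_2^2\le10\epsilon m$. Hence $\|\hat{\mathbf z}-\mathbf z\|_2^2\le40\epsilon n$ on a set of volume at least $1/2$.

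The affine map $\mathbf z\mapsto\mathbf y_m$ is constant on the translates of some $n$-dimensional subspace $U$. Each translate meets our set within a ball of radius $\sqrt{40\epsilon n}$. The projection of the cube on $U^\perp$ lies in a ball of radius $\sqrt{n/2}$. A ball of radius $\sqrt{\gamma n}$ in $\mathbb R^n$ has volume at most $(2\pi e\gamma)^{n/2}$. Fubini's theorem now gives $1/2\le(80\pi^2e^2\epsilon)^{n/2}<1/4$, a contradiction. □

We turn to arbitrary RNNs. The idea is to make the network carry $2n$ real numbers in $n$ units. It has about $2n/a$ steps to pack them and about $2n/H$ steps to unpack them, and each step yields only a limited number of digits of accuracy. To bound the speed of packing with tanh units, we need to know that a rational map of low degree cannot be nearly injective on most of a ball.

**Lemma 3.6.** *Let $\mathfrak B\subset\mathbb R^m$ be a ball of radius $1/2$ with the uniform distribution, and let $n<m$. Let the components of $E:\mathfrak B\to\mathbb R^n$ be quotients of polynomials of degree at most $\Delta\ge1$, with a common denominator that has no zero in $\mathfrak B$. Every set $S\subset\mathfrak B$ of probability at least $3/4$ contains points $\mathbf z,\mathbf z'$ with*

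$$E(\mathbf z)=E(\mathbf z'),\qquad\|\mathbf z-\mathbf z'\|_\infty\ge c/(m^4\Delta).$$

*Proof.* Choose components of $E$ whose gradients form a basis of the span of all the $\nabla E_i$ over the field of rational functions. Complete them with coordinate functions to a list $\psi_1,\dots,\psi_{m-1}$ with independent gradients. Define a vector field $V$ by

$$V\cdot\mathbf u=\det(\nabla\psi_1,\dots,\nabla\psi_{m-1},\mathbf u).$$

Then $V\not\equiv0$ and $V\cdot\nabla E_i\equiv0$ for all $i$. Also $\operatorname{div}V\equiv0$, by the Piola identity for cofactors.

Put $J=V\cdot\nabla\|V\|_2^2$. Each of $V_1,\dots,V_m,J$ is a polynomial of degree $O(m\Delta)$ divided by a power of the denominator of $E$. Let $\Pi$ be the product of those numerators that are not identically zero, so that $\deg\Pi=O(m^2\Delta)$.

On each connected component of $\Omega=\operatorname{int}\mathfrak B\setminus\{\Pi=0\}$, the field $V$ does not vanish, and each of $V_1,\dots,V_m,J$ has constant sign or is identically zero. Since

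$$\operatorname{div}\big(V/\|V\|_2\big)=-J/\big(2\|V\|_2^3\big),$$

we can choose a sign on each component so that the unit field $\pm V/\|V\|_2$ has nonnegative divergence.

Let $\theta=c/(m^3\Delta)$, and let $G$ consist of the points of $\mathfrak B$ at distance more than $\theta$ from both $\{\Pi=0\}$ and $\partial\mathfrak B$. The boundary layer has probability at most $2m\theta$. Together with (T2), this gives $\Pr(G)\ge3/4$ for small $c$.

A trajectory of the unit field that starts in $G$ stays in $\Omega$ up to time $\theta$. The time-$\theta$ flow $\Phi$ is injective and preserves $E$. By Liouville's formula, it does not decrease volume. So $\Phi(S\cap G)$ has probability at least $1/2$ and must meet $S$. Take $\mathbf z\in S\cap G$ with $\mathbf z'=\Phi(\mathbf z)\in S$. The trajectory between them has length $\theta$, and every coordinate is monotone along it. Hence $\|\mathbf z-\mathbf z'\|_1\ge\theta$ and $\|\mathbf z-\mathbf z'\|_\infty\ge\theta/m$. □

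**Theorem 3.7.** *Let $l\ge2$ and $p=\log(1/\epsilon)$. If $\sigma$ is piecewise linear, put $\lambda=1$. If $\sigma=\tanh$, fix $\Gamma\ge2$, consider only RNNs with all parameters in $[-\Gamma,\Gamma]$, and put $\lambda=\log(2aHp\log\Gamma)$. Suppose that $p\ge C(\lambda+\log(aH))$.*

*Then there are a finitely supported $\mu$ and a feedforward network, with at most $H$ hidden units, timespan at most $l$ and norm at most $a+4H$, such that every $(\epsilon,\epsilon)$-equivalent RNN over $\mu$ has at least*

$$c\,\min\big\{\,l\cdot\min(a,H),\ (a+H)\,p/\lambda\,\big\}$$

*units.*

*Proof.* Let $\gamma\le1/4$ be a small constant, fixed at the end. Let $m$ be the largest power of two not exceeding $\gamma$ times the minimum in the statement. We may assume $m\ge2$, as otherwise the claim is trivial with $c=\gamma/4$. We show that $n=m/2$ units do not suffice. This also covers smaller RNNs, which can be padded with idle units.

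**The instance.** Let $a'$ and $H'$ be the largest powers of two not exceeding $\min(a,m)$ and $\min(H,m)$. Put $T_1=m/a'$ and $T_2=m/H'$. Then

$$T_1\le\max(1,2m/a),\qquad T_2\le\max(1,2m/H),\tag{5}$$

and both are at most $l-1$.

A *message* $\mathbf z\in[0,1]^m$ fills the first $a'$ components of the first $T_1$ items, all other components being zero. It is followed by a *query* $(j,h)\in[T_2]\times[H']$, which consists of $j-1$ zero items and then the item $(h/H')\mathbf e_1$. Define linear forms $\zeta_h(t)$ as follows, with superscripts denoting components.

- If $H'=qa'$ with $q\ge1$, identify $h$ with $(i,k)\in[a']\times[q]$ and put $\zeta_h(t)=x^{(i)}_{t-kT_2}$.
- If $a'=qH'$ with $q>1$, index the $a'$ components by $(h,k)\in[H']\times[q]$ and put $\zeta_h(t)=\sum_{k=1}^qx^{(h,k)}_{t-kT_1}$.

All lags lie between $1$ and $\max(T_1,T_2)$. In both cases, at the last step of a query with first index $j$, the value $\zeta_h(T_1+j)$ is a single coordinate of $\mathbf z$. Each coordinate occurs for exactly one pair $(j,h)$, and we call it $z_{jh}$.

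The feedforward network is $\sum_{h'\in[H']}\sigma(4H'x^{(1)}_t-4h'+\zeta_{h'}(t))$. Its answer to the query $(j,h)$ is

$$F_{jh}(\mathbf z)=\sum_{h'}\sigma\big(4(h-h')+z_{jh'}\big).$$

We have $\|F(\mathbf z)\|_\infty\le4m^2$ and

$$\|\mathbf z-\mathbf z'\|_\infty\le3\,\|F(\mathbf z)-F(\mathbf z')\|_\infty .\tag{6}$$

Indeed, up to an additive constant, $F_{jh}$ equals $z_{jh}$ for sat and $\sum_{h'\le h}z_{jh'}$ for ReLU. For tanh, the term $h'=h$ has slope at least $0.41$, while the Lipschitz constants of the other terms sum to at most $8\sum_{i\ge1}e^{-2(4i-1)}<0.02$.

Let $\mu_0$ draw a uniform query and a uniform message from the ball $\mathfrak B$ inscribed in $[0,1]^m$. The events $\{|o_f-o_{rec}|>\epsilon\}$, as the RNN ranges over those with $n$ units, form a family of finite VC dimension by (T4). By [Vapnik and Chervonenkis, 1971], some finite sample from $\mu_0$ estimates all their probabilities within $\epsilon$. Let $\mu$ be its empirical distribution.

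Suppose that an RNN with $n$ units is $(\epsilon,\epsilon)$-equivalent over $\mu$. With probability at least $1-2m\epsilon\ge3/4$ over $\mathbf z\in\mathfrak B$, it answers all $m$ queries within $\epsilon$.

**Replacing tanh.** If $\sigma=\tanh$, we pass to a rational activation, in the manner of [Telgarsky, 2017]. Put $Z=3m\Gamma$ and $\eta=\epsilon(m\Gamma)^{-2m-1}$. There is a rational function $R$ of degree $d=O(\log^3(Z/\eta))$ within $\eta$ of tanh on $[-Z,Z]$. To obtain it, let $k=\ln(4/\eta)$ and approximate the clipping map $(|z+k|-|z-k|)/2$ within $\eta/4$ by (T3). Then compose with the quotient of the Taylor polynomials of sinh and cosh of degree $O(k)$, which is within $\eta/4$ of tanh on $[-k-1,k+1]$. Clipping itself changes tanh by at most $2e^{-2k}\le\eta/4$.

Use $R$ as the activation of the RNN. On our items, a state in $[-2,2]^n$ produces net inputs in $[-Z,Z]$, and hence a new state in $[-2,2]^n$. The change in the state, in maximum norm, satisfies $e_t\le\eta+n\Gamma e_{t-1}$. Our sequences have length at most $2m$, so every answer changes by at most $\eta(m\Gamma)^{2m+1}=\epsilon$. From now on we use this modified network.

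Put $\kappa=md$ in the tanh case and $\kappa=3$ otherwise. Since $m\le(a+H)p$, we have $\log\kappa\le C_1\lambda$ for an absolute constant $C_1$ that does not depend on $\gamma$.

Let $E(\mathbf z)$ be the state after the message, and let $D(\mathbf y)\in\mathbb R^m$ list the answers to all queries from the state $\mathbf y$. In the tanh case, one step turns a state of degree $\Delta\ge1$, written over a common denominator, into a state of degree at most $nd(\Delta+1)\le\kappa\Delta$. Thus $E$ has degree at most $\kappa^{T_1}$, and each component of $D$ has degree at most $\kappa^{T_2}$. Their denominators have no zeros on $\mathfrak B$ and $[-2,2]^n$, respectively.

The set $S=\{\mathbf z\in\mathfrak B:\|D(E(\mathbf z))-F(\mathbf z)\|_\infty\le2\epsilon\}$ has probability at least $3/4$. Since $\mathfrak B$ contains a cube of side $m^{-1/2}$, we have $\operatorname{vol}S\ge\frac34m^{-n}$. By (6), for $\mathbf z,\mathbf z'\in S$,

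$$\|\mathbf z-\mathbf z'\|_\infty\le12\epsilon+3\,\|D(E(\mathbf z))-D(E(\mathbf z'))\|_\infty.\tag{7}$$

We now prove that

$$1/\epsilon\le Cm^4\kappa^{T_i}\qquad\text{for } i=1,2.\tag{8}$$

**Packing ($i=1$).** For tanh, combine (7) with Lemma 3.6. For piecewise linear $\sigma$, split $S$ into at most $3^{nT_1}$ parts according to the linear pieces used while the message is read. On each part, $E$ agrees with an affine map, which is constant on the translates of some $n$-dimensional subspace $U$. By (7), each translate meets that part in a set of Euclidean diameter at most $12\epsilon\sqrt m$. The projection of $\mathfrak B$ on $U^\perp$ has volume at most 1. Hence

$$\tfrac34m^{-n}\le3^{nT_1}(12\epsilon\sqrt m)^n,$$

which gives (8).

**Unpacking ($i=2$).** Cover $[-5m^2,5m^2]^m$ by a grid of half-open cubes of side $\epsilon$. We count the cubes that meet $D(E(S))$. The cube containing $D(\mathbf y)$ is determined by $O(m^3/\epsilon)$ comparisons of its components with constants. For tanh, these are sign conditions on polynomials of degree at most $\kappa^{T_2}$ in the $n$ variables $\mathbf y$. By (T1), at most $(C\kappa^{T_2}m^2/\epsilon)^n$ cubes occur.

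For piecewise linear $\sigma$, first fix the linear pieces used along the $T_2-1$ zero items, in at most $3^{nT_2}$ ways. The $mn$ net inputs at the last steps of the queries are then affine in $\mathbf y$. By (T1), they take at most $(Cm)^n$ positions relative to the breakpoints. Once these are fixed too, $D$ is affine, and (T1) leaves at most $(Cm^2/\epsilon)^n$ cubes.

In both cases at most $(C\kappa^{T_2}m^3/\epsilon)^n$ cubes occur. By (7), the points of $S$ sent to one cube occupy volume at most $(15\epsilon)^{2n}$. So $\frac34m^{-n}\le(C\kappa^{T_2}m^3\epsilon)^n$, which gives (8).

**Conclusion.** By (5), $\min(T_1,T_2)\le1+4m/(a+H)\le1+4\gamma p/\lambda$. Taking logarithms in (8) yields

$$p\le\log C+4\log((a+H)p)+C_1\lambda+4\gamma C_1p .$$

Choose $\gamma\le1/(16C_1)$. The inequality is then false when the constant in the hypothesis on $p$ is large enough. □

Let $\nu(a,H,l,\epsilon)$ be the least $n$ such that every feedforward network with these dimensions and norm at most $1/\epsilon$ has, over every distribution, an $(\epsilon,\epsilon)$-equivalent RNN with $n$ units. Combining (1), Lemma 3.1 and Theorems 3.3 and 3.7 gives the law stated in the introduction.

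**Corollary 3.8.** *Let $\sigma$ be ReLU or sat. If $l\ge2$, $H\le al$ and $\epsilon\le(2aH)^{-C}$, then*

$$\nu(a,H,l,\epsilon)=\Theta\big(\min\{\,l\cdot\min(a,H),\ (a+H)\log(1/\epsilon)\,\}\big).$$

### 3.4 Symbolic Sequences

On real-valued items, Corollary 3.8 returns to the size of a linear memory as $\epsilon\to0$. When the items encode symbols, a smaller size suffices at every accuracy. Here the bound is tight for all three activations, with no restriction on the weights.

**Theorem 3.9.** *Let the items lie in $\{-1,1\}^a$, and put $W=aHl$. Over every finite training set and for every $\epsilon$, every feedforward network has an $\epsilon$-equivalent RNN with $O(\sqrt W+H)$ units. If $H\le al$ and $a\le Hl$, this bound is $O(\sqrt W)$, and some network, training set and $\epsilon$ require at least $\sqrt W/6$ units.*

*Proof.* **Upper bound.** If $a>Hl$, then $Hl\le\sqrt W$ and (1) suffices. So assume $a\le Hl$, which gives $a\le\sqrt W$.

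Keep $\mathbf x_t$ and $\mathbf x_{t-1}$ in $2a$ linear units. By Lemma 3.2 with $P=2$ and a single unit tap, any longer delay of one component costs six ideal units. Let $L=\lceil\sqrt{al/H}\rceil$, and provide the delays $jL-1$ for all $j\ge1$ with $jL<l$. This takes at most $6al/L$ units. A unit at time $t$ can now receive any of the sums

$$\phi^{h,r}_t=\sum_{j\ge0}\mathbf w_{h,jL+r}^{\mathsf T}\mathbf x_{t-jL},\qquad0\le r<L,$$

where weights beyond the timespan are zero. Add linear units $u^{h,r}_t=\phi^{h,r}_t+u^{h,r+1}_{t-1}$ for $1\le r<L$, with $u^{h,L}=0$. Then

$$\phi^{h,0}_t+u^{h,1}_{t-1}=\sum_{r=0}^{L-1}\phi^{h,r}_{t-r}=\sum_k\mathbf w_{hk}^{\mathsf T}\mathbf x_{t-k},$$

so one more unit reproduces hidden unit $h$ exactly. The total is at most $2a+6al/L+HL=O(\sqrt W+H)$. Every sequence is regular, and Lemma 3.1 applies.

**Lower bound.** Let the training set consist of all sequences of length $l$, and identify a network with its table of final outputs. Suppose that some $n<\sqrt W/6$ suffices for all networks and all $\epsilon$. Then the closure $\mathcal R$ of the set of tables of RNNs with $n$ units contains every feedforward table, and every limit of such tables. Counting parameters and using (T4),

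$$\dim\mathcal R\le n^2+(a+2)n+1\le4n^2+n\sqrt W<W/3 .$$

Let $k=\lceil\log H\rceil$. Since $H\le al$, we have $k\le2al/3$. Split the $al$ input signs into $\mathbf v\in\{\pm1\}^k$ and the rest $\mathbf z$, and fix distinct $\mathbf v_1,\dots,\mathbf v_H\in\{\pm1\}^k$. For $\|\mathbf w_h\|_1<1/2$, consider the limit as $G\to\infty$ of

$$\sum_h\sigma\big(\tfrac12+\mathbf w_h^{\mathsf T}\mathbf z+G(\mathbf v_h^{\mathsf T}\mathbf v-k)\big).$$

At $\mathbf v=\mathbf v_h$ it equals $\sigma(\frac12+\mathbf w_h^{\mathsf T}\mathbf z)+(H-1)\sigma(-\infty)$. As $\sigma$ is injective on $(0,1)$, the limit table determines every $\mathbf w_h$. So $\mathcal R$ contains a definable injective image of an open subset of $\mathbb R^{H(al-k)}$. By (T4), $\dim\mathcal R\ge W/3$, a contradiction. □

## 4 Quantitative Assessment

We report no experiments, but the size of the construction can be counted on the example of [Sperduti, 2015]. There the items have $\pm1$ components, $a=12$, $H=10$ and $l=159$. The reported state space has dimension 1,655 for exact reconstruction, and 1,108 for preserving the predicted classes.

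Take $L=40$ in the proof of Theorem 3.9. We need 24 input units, 36 delay filters of 8 tanh units each, 390 accumulators and 10 hidden units. These 712 tanh units reach any prescribed accuracy on all $\pm1$ sequences of length at most 159, including those outside the training set.

The saving is paid for in precision. The signal (2) carries about $l$ ternary digits, and the gain $\beta$ depends on the timespan and on the data. Long words are unavoidable for any small network: a delay of $l$ steps on binary items needs $2^l$ distinct states, so $n$ units must carry $l/n$ bits each on average. The loop (2) also multiplies perturbations by $3^P$ every $P$ steps. This is why Theorem 3.3 is compatible with the limitations proved for stable recurrences.

## 5 Conclusions

Over given data, the number of recurrent units needed to replace a feedforward network is bounded independently of how far back that network looks. For piecewise linear units and small $\epsilon$, a linear memory is optimal up to a timespan of order $\frac{\max(a,H)}{\min(a,H)}\log(1/\epsilon)$. Beyond it, the optimal size stops growing. The results also bear on interpretation: our networks contain high-gain ternary units that serve only the memory, so high gain does not by itself identify a functional unit.

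Several questions remain. We do not know whether the factor $\lambda$ and the weight bound can be removed from Theorem 3.7 for tanh, or whether the term $\log\log N$ in Corollary 3.4 is necessary. The optimal size at coarse accuracy, where the hypothesis of Theorem 3.7 fails, is open, as is the optimal size under a fixed level of state noise. Finally, our networks are obtained by conversion, and we make no claim that gradient descent would find them.
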